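# On the Optimal Broadcast Rate of Two-Sender Unicast Index Coding with Entangled or Non-Signalling Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sender unicast index coding, two senders hold overlapping sets of messages and broadcast over a noiseless channel to receivers with side-information. This paper asks whether the senders can transmit less if they share entanglement, or an arbitrary non-signalling correlation, with each other only. Messages, transmissions and receivers remain classical, and the error probability must vanish as the message length grows. We give an exact multi-letter expression for the optimal non-signalling rate of every two-sender problem in terms of its confusion graphs. It implies that neither resource helps when the interactions between the three sub-problems are *fully-participated*. For arbitrary interactions, we classify all 64 *interaction digraphs*. For 43 of them, neither resource ever helps. For each of the other 21, we construct a problem in which the non-signalling rate is strictly smaller than the entanglement-assisted rate, which is strictly smaller than the classical rate.

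## I. Introduction

In index coding [1], a sender uses the side-information of its receivers to shorten a broadcast. Its optimal broadcast rate is determined by the largest independent sets of the confusion graphs [2]. The rate does not change if a vanishing probability of error is allowed [3]. Ong et al. [4] introduced the version in which the messages are spread over several senders. Inner and outer bounds on its vanishing-error capacity region appear in [5], [6].

Thapa et al. [7] split the two-sender unicast index coding problem (TUICP) into three single-sender sub-problems. Two of them consist of the private messages of the senders, and the third consists of the common messages. The side-information between the sub-problems is recorded by one of 64 interaction digraphs. Arunachala, Aggarwal and Rajan [8] completed the determination of the optimal broadcast rate for fully-participated interactions, in terms of the rates of the sub-problems.

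Both works describe a code as a *two-sender graph coloring*. Each sender sees part of a vertex of the confusion graph and announces one half of its color, without consulting the other sender. This is a local strategy in the sense of Bell. It is therefore natural to ask whether the rates of [7], [8] can be beaten by nonlocal strategies, and whether the interaction digraph tells when this is possible. We are not aware of earlier work on this question.

Entanglement between transmitters can enlarge the capacity regions of classical interference and multiple-access channels [9]–[11]. The basic examples build a nonlocal game into the noise of the channel. Non-signalling correlations that also involve the receivers are studied in [12], [13], and entanglement assistance with quantum links in [14]–[16]. In a TUICP there is no noise to design, the links carry bits, and the receivers take no part in the correlation. Moreover, a converse must hold against every function that the senders might choose to transmit.

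In this paper, we compare the zero-error rate $\beta$ of [7], [8] with three vanishing-error rates: the classical rate $\beta^{c}$, the entanglement-assisted rate $\beta^{q}$, and the non-signalling rate $\beta^{ns}$. We call an interaction digraph *linked* if its vertices 1 and 2 (the private sub-problems) can reach each other and its vertex 3 has an outgoing edge. Table I summarizes the outcome, with $\beta_1,\beta_2,\beta_3$ denoting the rates of the sub-problems.

| Case | Digraphs | Linked | $\beta^{ns}=\beta^q=\beta^c=\beta$ for fully-participated interactions |
|---|---|---|---|
| I | 25 | 0 | $\beta_1+\beta_2+\beta_3$ |
| II-A | 4 | 0 | $\beta_1+\beta_2+\beta_3$ |
| II-B | 4 | 4 | $\max\{\beta_3,\beta_1+\beta_2\}$ |
| II-C | 12 | 5 | $\beta_2+\max\{\beta_1,\beta_3\}$ |
| II-D | 12 | 5 | $\beta_1+\max\{\beta_2,\beta_3\}$ |
| II-E | 7 | 7 | $\max\{\beta_1+\beta_2,\beta_1+\beta_3,\beta_2+\beta_3\}$ |

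*Table I. The values of $\beta$ are from [7], [8]. With arbitrary interactions, $\beta^{ns}<\beta^q<\beta^c$ can occur exactly for the linked digraphs.*

The main results are the following.

- The rate $\beta^{ns}$ of every TUICP is given by an exact multi-letter formula (Theorem 1).
- All four rates coincide if the interactions are fully-participated, or if the interaction digraph is not linked (Theorem 2).
- Every linked digraph is the interaction digraph of some TUICP with $\beta^{ns}<\beta^q<\beta^c$ (Theorem 3).
- Over a family of TUICPs, the number of broadcast bits saved per entangled qubit is unbounded (Corollary 1).

The separating problems are very large, and the gaps we prove are a very small fraction of their rates.

Section II sets up the problem. Section III determines the non-signalling rate. Section IV treats the problems in which assistance is useless. Section V constructs the separating problems, and Section VI lists open questions.

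## II. Problem Formulation and Definitions

We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $h$ is the binary entropy function.

A TUICP has $m$ independent uniform messages $x_1,\dots,x_m\in\mathbb F_2^t$. Receiver $i$ demands $x_i$ and knows a set $\mathcal K_i$ of other messages. The side-information digraph $\mathcal D$ has an edge $(i,j)$ whenever $x_j\in\mathcal K_i$. The messages are partitioned into blocks $\mathcal P=(\mathcal P_1,\mathcal P_2,\mathcal P_3)$ of sizes $m_1,m_2,m_3$. For $s\in\{1,2\}$, sender $\mathcal S_s$ holds $\mathcal P_s\cup\mathcal P_3$. The three parts of a message tuple $x$ are denoted by $x^1,x^2,x^3$.

The senders broadcast binary words $C_1,C_2$ of fixed lengths. Write $C=(C_1,C_2)$, and let $|C|$ be the total length. Each receiver applies a function to $C$ and its side-information. The broadcast rate is $|C|/t$, and an error occurs if some receiver is wrong.

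**Definition 1 (Three classes of codes).**

1. A code is *classical* if $C_s$ is a function of $(x^s,x^3)$ for $s=1,2$.
2. It is *entanglement-assisted* if the senders share a finite-dimensional quantum state, independent of the messages, and $C_s$ is the outcome of a measurement on the part held by $\mathcal S_s$. The measurement may depend on $(x^s,x^3)$.
3. It is *non-signalling* if $C$ is drawn from a law $P(c_1,c_2\mid x)$ under which the marginal of $C_s$ depends only on $(x^s,x^3)$, for $s=1,2$.

Shared randomness need not be considered separately, since it can be fixed to its best value.

**Definition 2 (Optimal broadcast rates).** A rate is achievable in a class if there is a sequence of codes in that class with $t\to\infty$, error probability tending to zero, and $\limsup |C|/t$ at most that rate. The infima of the achievable rates for the three classes are $\beta^c$, $\beta^q$ and $\beta^{ns}$. The infimum of the rates of classical zero-error codes is $\beta=\beta(\mathcal D,\mathcal P)$. The corresponding single-sender quantity is $\beta(\mathcal D)$.

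Each class is contained in the next, so $\beta^{ns}\le\beta^q\le\beta^c\le\beta$.

Let $\mathcal D_s$ be the sub-digraph induced by $\mathcal P_s$, and abbreviate $\beta(\mathcal D_s)$ to $\beta_s$.

**Definition 3 (Interaction digraph, [7], [8]).** The interaction digraph $\mathcal H$ has vertices $1,2,3$. It has an edge $r\to s$, for $r\ne s$, if some receiver of $\mathcal D_r$ knows a message of $\mathcal P_s$. The interactions are *fully-participated* if, for every edge $r\to s$, every receiver of $\mathcal D_r$ knows all of $\mathcal P_s$.

We use the cases of [8]. Case I consists of the acyclic digraphs. A digraph with a cycle is in Case II-B if it contains both $1\leftrightarrow3$ and $2\leftrightarrow3$, in Case II-C if it contains only the first, and in Case II-D if it contains only the second. If it contains neither, it is in Case II-A when vertex 3 has no outgoing edge, and in Case II-E otherwise.

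**Definition 4.** An interaction digraph is *linked* if vertices 1 and 2 lie in the same strongly connected component and vertex 3 has an outgoing edge.

**Observation 1.** Up to interchanging the labels 1 and 2, every linked digraph contains one of

$$1\leftrightarrow3\leftrightarrow2,\qquad 1\to2\to3\to1,\qquad 3\to1\leftrightarrow2. \tag{1}$$

If $1\leftrightarrow2$ is present, the third pattern occurs. Otherwise we may assume that $2\to1$ is absent, which forces $2\to3\to1$. Vertex 1 then reaches vertex 2 either through vertex 3 or directly, giving the first or the second pattern.

The linked digraphs are the 18 strongly connected ones, together with the three in which $1\leftrightarrow2$ is present and vertex 3 has outgoing but no incoming edges. There are thus 21 of them.

## III. Confusion Graphs and the Non-Signalling Rate

In this section, we recall confusion graphs and use them to determine $\beta^{ns}$.

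Two message tuples are *confusable* if, for some $i$, they agree on $\mathcal K_i$ and differ in $x_i$. The confusion graph $\Gamma_t(\mathcal D)$ has vertex set $(\mathbb F_2^t)^m$ and joins the confusable pairs. Translates of an independent set are independent. If $A$ is independent in $\Gamma_t(\mathcal D)$, then $A^n$ is independent in $\Gamma_{nt}(\mathcal D)$.

**Lemma 1 (see [2]).** Every independent set $A$ of $\Gamma_t(\mathcal D)$ satisfies $\log|A|\le t(m-\beta(\mathcal D))$.

*Proof.* By a union bound, $\lceil ntm\,2^{ntm}/|A|^n\rceil$ random translates of $A^n$ cover all tuples with positive probability. A single sender can name a translate containing the message tuple. Let $n\to\infty$. ∎

For a random vector $X$ on $(\mathbb F_2^t)^m$ with any distribution, define

$$\iota(X)=I(X^1;X^2\mid X^3),\qquad \Lambda(X)=\sum_{i=1}^m H(X_i\mid X_{\mathcal K_i}),$$

$$\Phi(X)=H(X)-\iota(X)=H(X^3)+H(X^1\mid X^2,X^3)+H(X^2\mid X^1,X^3). \tag{2}$$

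We write $\iota(X\mid W)$, $\Lambda(X\mid W)$ and $\Phi(X\mid W)$ when every term is also conditioned on $W$. Let $\varphi_t$ be the maximum of $\Phi(X)$ over all $X$ whose support is independent in $\Gamma_t(\mathcal D)$.

The next lemma is the converse for Theorem 1. The extra term $\eta$ is used in Section V.

**Lemma 2.** Consider a non-signalling code with error probability $\delta$. Let $X$ be the uniform message tuple and let $\eta=H(C_2\mid C_1,X)$. Then

$$|C|\ge mt-\varphi_t+\eta-\delta mt-3 .$$

*Proof.* The messages are independent, and $H(C_s\mid X^s,X^3)=H(C_s\mid X)$. Hence

$$\iota(X\mid C)\le I(X^1,C_1;X^2,C_2\mid X^3)=I(C_1;C_2\mid X)\le H(C_1\mid X).$$

It follows that

$$|C|\ge H(C)=mt-H(X\mid C)+H(C_1\mid X)+\eta\ge mt-\Phi(X\mid C)+\eta .$$

Let $F$ indicate that all receivers are correct. Given $C$ and $F=1$, the support of $X$ is independent. Conditioning on $F$ lowers each of the three terms in (2) by at most one bit. Therefore $\Phi(X\mid C)\le\varphi_t+\delta mt+3$. ∎

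**Theorem 1.** For every TUICP,

$$\beta^{ns}=m-\sup_{t\ge1}\frac{\varphi_t}{t}.$$

*Proof.* The lower bound on $\beta^{ns}$ follows from Lemma 2. The matching codes are constructed in Appendix A. ∎

**Remark 1.** The single-sender rate is given by the same expression with $H(X)$ in place of $\Phi(X)$ [2]. For non-signalling senders, the whole cost of distributing the messages is therefore the term $I(X^1;X^2\mid X^3)$.

## IV. Optimal Broadcast Rates for Fully-Participated Interactions and Unlinked Digraphs

This section shows that the rates of [7], [8] are unaffected by assistance. We need one consequence of Lemma 1.

**Lemma 3.** Let $X$ have independent support in $\Gamma_t(\mathcal D)$. Let $S,S'$ be disjoint sets of messages such that the receivers of $S$ know only messages in $S\cup S'$. Then

$$H(X_S\mid X_{S'})\le t\,(|S|-\beta(\mathcal D[S])),$$

where $\mathcal D[S]$ is the sub-digraph induced by $S$.

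*Proof.* Two tuples that agree on $S'$, and whose $S$-parts are confusable in $\mathcal D[S]$, are confusable in $\mathcal D$. So the support of $X_S$ given $X_{S'}$ is independent in $\Gamma_t(\mathcal D[S])$, and Lemma 1 applies. ∎

**Theorem 2.** If a TUICP has fully-participated interactions, or if its interaction digraph is not linked, then $\beta^{ns}=\beta^q=\beta^c=\beta$.

*Proof.* It suffices to show that $\beta^{ns}\ge\beta$. We bound $\Phi(X)$ for $X$ with independent support and use Theorem 1.

Applying Lemma 3 to the last two terms of (2) gives

$$\beta^{ns}\ge\beta_1+\beta_2. \tag{3}$$

If vertex 3 has no outgoing edge, Lemma 3 also applies to $H(X^3)$. Then $\beta^{ns}\ge\beta_1+\beta_2+\beta_3\ge\beta$.

Suppose that vertices 1 and 2 lie in different strongly connected components of $\mathcal H$. Order the components so that each comes after those to which it has edges. Expand $H(X)\ge\Phi(X)$ by the chain rule in this order. By Lemma 3, $\beta^{ns}$ is at least the sum of the single-sender rates of the components. Each component is held entirely by one sender, so this sum is at least $\beta$. This settles the unlinked digraphs.

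Finally, let $J\subseteq\{1,2,3\}$ induce an acyclic sub-digraph of $\mathcal H$. Expand $H(X)$ by taking first the blocks outside $J$, and then those in $J$, each after its out-neighbours. Lemma 3 gives

$$\beta^{ns}\ge\sum_{s\in J}\beta_s. \tag{4}$$

We may take $J=\{3\}$ in Case II-B, $J=\{2,3\}$ in Case II-C, $J=\{1,3\}$ in Case II-D, and either of these pairs in Case II-E. Together with (3), these bounds give the entries of Table I. For fully-participated interactions, those entries equal $\beta$ by [8, Table II]. ∎

**Remark 2.** In every TUICP, one sender can serve its private sub-problem while the other serves the rest. Thus $\beta\le\beta(\mathcal D)+\min\{\beta_1,\beta_2\}$. Lemma 1 and Theorem 1 give $\beta^{ns}\ge\beta(\mathcal D)$. With (3), this shows that $\beta\le\frac32\beta^{ns}$ always holds.

## V. Separation of the Three Rates for Linked Digraphs

This section proves that Theorem 2 cannot be extended to any further interaction digraph.

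**Theorem 3.** For each of the 21 linked digraphs $\mathcal H$, there is a TUICP with interaction digraph $\mathcal H$ for which

$$\beta^{ns}<\beta^q<\beta^c .$$

We first reduce both strict inequalities to a single condition. We then construct one problem satisfying it, and finally adjust the interaction digraph.

### A. A sufficient condition for both separations

**Definition 5.** Let $\kappa\ge0$. A TUICP is *$(\sigma,\kappa)$-bounded* if there is a constant $M\ge0$ such that, for every $t$ and every random vector $X$ on $(\mathbb F_2^t)^m$,

$$H(X)\le\sigma t+\kappa\,\iota(X)+M\Lambda(X). \tag{5}$$

Its *margin* with respect to this bound is $\mu=m-\sigma-\beta^q$.

By averaging, (5) remains true when all terms are conditioned on a further variable. The next lemma is the property that distinguishes entanglement from general non-signalling correlations.

**Lemma 4.** For an entanglement-assisted code, let $X$ be the uniform message tuple and let $\eta=H(C_2\mid C_1,X)$. There is a random variable $W$, jointly distributed with $(X,C)$, such that

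$$H(X\mid C,W)\ge mt-|C|-\eta,\qquad \iota(X\mid C,W)\le\eta .$$

*Proof.* See Appendix B. ∎

**Lemma 5.** A $(\sigma,\kappa)$-bounded TUICP with margin $\mu$ satisfies

$$\beta^c-\beta^q\ge\mu,\qquad \beta^q-\beta^{ns}\ge\frac{\mu}{\kappa+1}.$$

*Proof.* Along any sequence of codes with vanishing error, Fano's inequality gives $\Lambda(X\mid C)=o(t)$.

For a classical code, given $X^3$, the event $C=c$ is the intersection of a condition on $X^1$ and a condition on $X^2$. Hence $\iota(X\mid C)=0$. Now (5) gives $mt-|C|\le H(X\mid C)\le\sigma t+o(t)$, so $\beta^c\ge m-\sigma$.

For an entanglement-assisted code, condition (5) on $(C,W)$. Lemma 4 gives

$$(m-\sigma)t\le|C|+(\kappa+1)\eta+o(t).$$

Lemma 2 and Theorem 1 give $\eta\le|C|-t\beta^{ns}+o(t)$. Letting the rate approach $\beta^q$, we obtain $m-\sigma\le\beta^q+(\kappa+1)(\beta^q-\beta^{ns})$. ∎

It remains to construct problems with positive margin.

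### B. An information inequality

Fix an odd integer $k\ge1001$. Consider random variables $a,b,R$ and a $k\times k$ array of *cells* $e_{ij}=(f_{ij},g_{ij})$. Denote the rows of the array by $e_{i*}$ and its columns by $e_{*j}$. The proof below uses the resampling device of Zhang and Yeung [17], in the form used by Makarychev et al. [18].

**Lemma 6.** For every joint distribution on finite alphabets,

$$\begin{aligned}\sum_i H(e_{i*})+\sum_j H(e_{*j}\mid a,b)\le{}&\sum_{i,j}\big[H(e_{ij}\mid a)+H(e_{ij}\mid b)\big]\\&+k\,I(R;a,b)+k^2I(a;b\mid R).\end{aligned} \tag{6}$$

*Proof.* No term involves both $R$ and the array. We may therefore assume that they are independent given $(a,b)$. For each cell $e$,

$$H(e\mid R)+H(e\mid a,b,R)-H(e\mid a,R)-H(e\mid b,R)=I(a;b\mid R)-I(a;b\mid e,R).$$

Consequently,

$$H(e\mid R)+H(e\mid a,b)\le H(e\mid a)+H(e\mid b)+I(a;b\mid R).$$

Sum this over all cells. By data processing, $H(e_{i*})\le I(R;a,b)+\sum_jH(e_{ij}\mid R)$. Also $H(e_{*j}\mid a,b)\le\sum_iH(e_{ij}\mid a,b)$. These bounds give (6). ∎

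Let $V$ be the set of the $2k^2+3$ names $a,b,R,f_{ij},g_{ij}$, and let $Z=(Z_v)_{v\in V}$ be the whole family. Then (6) is equivalent to

$$H(Z)\le\Psi(Z)+\tfrac k3\,I(a;b\mid R), \tag{7}$$

where

$$\begin{aligned}3k\,\Psi(Z)={}&\sum_iH(Z\mid e_{i*})+\sum_jH(Z\mid a,b,e_{*j})+2kH(a,b)+kH(R)\\&+kH(Z\mid a,b,R)+\sum_{i,j}\big[H(e_{ij}\mid a)+H(e_{ij}\mid b)\big].\end{aligned}$$

Expand the right side by the chain rule into terms $H(Z_v\mid Z_U)$ with $v\notin U$. With multiplicity, each of $a,b$ appears as $v$ in $k+2k$ terms, $R$ in $k+k+k$ terms, and each $f_{ij}$ or $g_{ij}$ in $(k-1)+(k-1)+k+2$ terms. All these counts equal $3k$. Hence there are fixed sets $U_{vl}\subseteq V\setminus\{v\}$ such that

$$\Psi(Z)=\sum_{v\in V}\frac1{3k}\sum_{l=1}^{3k}H(Z_v\mid Z_{U_{vl}}). \tag{8}$$

We next give a family $Z^*$ with $H(Z^*)>\Psi(Z^*)$. Put $\epsilon=1/k$ and $\lambda=(1+\epsilon)/2$. Let $a,b$ be uniform bits with $\Pr(a=b)=\lambda$. For each $i\in[k]$, choose independently of everything else:

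- $\xi_{i,0}$, uniform on the $2^{k-1}$ vectors of $\mathbb F_2^k$ of weight less than $k/2$;
- $\xi_{i,1}$ and $\zeta_i$, uniform on $\mathbb F_2^k$.

Let $R$ consist of all these vectors. We identify it with a uniform string of $k(3k-1)$ bits. With $\mathbf 1$ the all-ones vector, define the rows

$$f_{i*}=\zeta_i+a\mathbf 1+\xi_{i,a},\qquad g_{i*}=\zeta_i+b\,(\xi_{i,0}+\xi_{i,1}). \tag{9}$$

Thus $f$ is a function of $(a,R)$ and $g$ is a function of $(b,R)$. The masks $\zeta_i$ hide everything except the sums

$$f_{i*}+g_{i*}=a\mathbf 1+\xi_{i,a+b},$$

as in the private simultaneous message protocols of Feige, Kilian and Naor [19].

**Lemma 7.** $H(Z^*)-\Psi(Z^*)\ge 1/(28k)$.

*Proof.* Put $\psi(x)=1-h((1-x)/2)$. Each coordinate of $\xi_{i,0}$ equals 1 with probability $(1-\gamma)/2$, where $\gamma=2^{1-k}\binom{k-1}{(k-1)/2}$.

The bits $g_{ij}$ are uniform, mutually independent, and independent of $a$, $b$ and all the sums $f_{ij}+g_{ij}$. The vector $a\mathbf 1+\xi_{i,a+b}$ is uniform given $a\ne b$. It is also uniform given $a=b$, because it then equals $\xi_{i,0}$ or its complement with equal probability. The rows are independent given $(a,b)$. Finally, $a+b$ is independent of each of $a$ and $b$. Therefore

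$$H(e_{i*})=2k,\qquad H(e_{*j}\mid a,b)=k\,(2-\lambda\psi(\gamma)),$$

$$H(e_{ij}\mid a)=H(e_{ij}\mid b)=2-\psi(\lambda\gamma).$$

Since $I(R;a,b)=0$, we obtain

$$H(Z^*)-\Psi(Z^*)=\tfrac k3\big[2\psi(\lambda\gamma)-\lambda\psi(\gamma)\big].$$

The series $\psi(x)\ln2=\sum_{n\ge1}x^{2n}/(2n(2n-1))$ shows that $x^2/2\le\psi(x)\ln 2\le x^2/2+x^4/5$ on $[0,1]$. By Wallis' product,

$$k\gamma^2=\prod_{n=1}^{(k-1)/2}\Big(1-\frac1{4n^2}\Big)\in\Big[\frac12,1\Big].$$

The bracket is thus at least

$$\frac{\lambda\gamma^2}{\ln2}\Big(\frac\epsilon2-\frac{\gamma^2}5\Big)\ge\frac{3}{40k^2\ln2}.$$

The claim follows because $40\ln2<28$. ∎

### C. The two-sender problem

We now turn (7) into a TUICP. The construction borrows from the reduction of network coding to index coding in [20], and from the reduction of groupcast to unicast problems in [21].

Let $w_v$ be the number of bits in $Z_v^*$, so that $w_R=k(3k-1)$ and $w_v=1$ otherwise. Put

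$$w=\sum_vw_v,\qquad T=462k^3,\qquad h_{vl}=H(Z^*_v\mid Z^*_{U_{vl}}),$$

$$r_{vl}=\max\{0,\lceil T(w_v-h_{vl})\rceil-1\},\qquad \bar r_v=\frac1{3k}\sum_lr_{vl}.$$

A *bundle* is a set of messages in one block whose receivers all have the same side-information. The problem $\mathcal I_k$ has the following bundles for each $v\in V$ and $l\in[3k]$.

| Bundle | Number of messages | Side-information of its receivers |
|---|---|---|
| $x_v$ | $Tw_v$ | $y_v$ and all $z_{vl}$ |
| $y_v$ | $Tw_v$ | $x_v$ and all $z_{vl}$ |
| $z_{vl}$ | $r_{vl}$ | $y_v$, all $z_{vl'}$ with $l'\ne l$, and all $x_u$ with $u\in U_{vl}$ |

The block $\mathcal P_3$ consists of $x_R$ alone. All bundles indexed by $b$ or by some $g_{ij}$ form $\mathcal P_2$. The remaining bundles form $\mathcal P_1$.

**Lemma 8.** The problem $\mathcal I_k$ is $(\sigma,k/3)$-bounded for some $\sigma$ with

$$m-\sigma\ge T\Big(2w-2-w_R+\frac1{28k}\Big)-|V|.$$

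*Proof.* Let the bundles have an arbitrary joint distribution $X$. Let $G_v$ consist of $y_v$ and all the $z_{vl}$, and let $x_V$ consist of all the $x_v$. Fix $v$ and $l$, and write $U=U_{vl}$. Reveal first $y_v$ and the $z_{vl'}$ with $l'\ne l$, then $z_{vl}$, and then $x_v$. The last two steps cost at most $\Lambda(X)$ in total when $x_U$ is given. Hence

$$H(G_v,x_v\mid x_U)\le t\Big(Tw_v+\sum_{l'\ne l}r_{vl'}\Big)+\Lambda(X).$$

The left side is at least $H(x_v\mid x_U)+H(G_v\mid x_V)$. Average over $l$, sum over $v$, and use (8) to get

$$\Psi(x_V)+\sum_vH(G_v\mid x_V)\le\sigma t+|V|\Lambda(X),\qquad \sigma=m-\sum_v(Tw_v+\bar r_v).$$

We also have $H(X)\le H(x_V)+\sum_vH(G_v\mid x_V)$. Since $\mathcal P_3$ is exactly $x_R$, inequality (7) gives $H(x_V)\le\Psi(x_V)+\frac k3\iota(X)$. This proves (5).

Finally, $r_{vl}\ge T(w_v-h_{vl})-1$, so $m-\sigma\ge T(2w-\Psi(Z^*))-|V|$. Apply Lemma 7 and $H(Z^*)\le2+w_R$. ∎

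### D. An achievable broadcast rate with entanglement

To use $Z^*$ in a code, the senders must turn two independent strings into weakly correlated ones by publicly known shifts. For correlation $\epsilon$, entanglement lets them do so at rate $O(\epsilon^2\log(1/\epsilon))$, whereas Lemma 7 yields a gain of order $\epsilon$.

The comparison between classical and quantum costs of creating a correlation goes back to [22], [23]. The next lemma is an elementary instance of measurement compression in the spirit of [24]. Put

$$\tau=\frac{\log(2\mathrm ek^2)}{2k^2},$$

and note that $2\tau\le1/(44k)$ for $k\ge1001$.

**Lemma 9.** Let the senders hold independent uniform strings $x,x'\in\mathbb F_2^n$, and let $d=\lceil\tau n\rceil$. There are a matrix $\Pi\in\mathbb F_2^{d\times n}$, a shared state of local dimension at most $2^d$, and local measurements with outcomes $u,u'\in\mathbb F_2^d$, with the following property. As $n\to\infty$, the pair

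$$(A,B)=(x+\Pi^{\mathsf T}u,\;x'+\Pi^{\mathsf T}u')$$

is within total variation distance $o(1)$ of $n$ independent copies of $(a,b)$.

*Proof.* See Appendix C. ∎

**Lemma 10.** The problem $\mathcal I_k$ satisfies $\beta^q\le T(2w-2-w_R+2\tau)$.

*Proof.* Let $n=Tt$, and view $x_v$ and $y_v$ as strings of $n$ symbols from $\mathbb F_2^{w_v}$.

The senders apply Lemma 9 to $x_a,x_b$ and broadcast $u,u'$. Set $\hat Z_a=A$, $\hat Z_b=B$ and $\hat Z_R=x_R$. Using (9) symbol by symbol, $\mathcal S_1$ computes the strings $\hat Z_{f_{ij}}$ and $\mathcal S_2$ computes the strings $\hat Z_{g_{ij}}$. The family $\hat Z$ is independent of all the $z_{vl}$, and is within distance $o(1)$ of $n$ independent copies of $Z^*$.

For each $v\notin\{a,b,R\}$, the sender holding $x_v$ broadcasts $x_v+\hat Z_v$. Every receiver now knows $x_v+\hat Z_v$ for all $v\in V$.

Consider the memoryless channel that maps $s\in\mathbb F_2^{w_v}$ to $(s+Z_v^*,Z^*_{U_{vl}})$. A uniform input gives mutual information $w_v-h_{vl}$, which exceeds $r_{vl}/T$ whenever $r_{vl}>0$. By the channel coding theorem, there are length-$n$ encoders $E_{vl}$ for $z_{vl}$ with vanishing error on this channel. Put $E_{vl}=0$ when $r_{vl}=0$. For each $v\in V$, the sender holding $y_v$ broadcasts

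$$y_v+\hat Z_v+\sum_lE_{vl}(z_{vl}).$$

The receivers decode as follows.

- A receiver of $x_v$ extracts $\hat Z_v$ from this transmission, and hence obtains $x_v$.
- A receiver of $y_v$ obtains $\hat Z_v$ from $x_v$, and hence obtains $y_v$.
- A receiver of $z_{vl}$ obtains $E_{vl}(z_{vl})+\hat Z_v$ and $\hat Z_{U_{vl}}$, and applies the channel decoder.

The error probability vanishes, and the total length is $2d+n(w-2-w_R)+nw$. ∎

By Lemmas 8 and 10, the margin of $\mathcal I_k$ satisfies

$$\mu\ge T\Big(\frac1{28k}-\frac1{44k}\Big)-(2k^2+3)=4k^2-3\ge3k^2. \tag{10}$$

**Corollary 1.** For every odd $k\ge1001$, the problem $\mathcal I_k$ has entanglement-assisted codes with vanishing error and asymptotic rate at most $\beta^c-3k^2$. In these codes each sender holds at most $\lceil231\,k\log(2\mathrm ek^2)\,t\rceil$ entangled qubits. The saving per qubit is therefore unbounded as $k\to\infty$.

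*Proof.* The proof of Lemma 5 gives $\beta^c\ge m-\sigma$. The calculation in (10) applies to the code of Lemma 10, which uses $\lceil\tau Tt\rceil$ qubits per sender. ∎

### E. Passing to an arbitrary linked digraph

**Lemma 11.** Suppose that a $(\sigma,\kappa)$-bounded TUICP with three nonempty blocks has margin $\mu$. For every linked digraph $\mathcal H$, there is a TUICP with interaction digraph $\mathcal H$ that is $(\sigma',\kappa)$-bounded for some $\sigma'$, with margin at least $\mu-1$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* Apply Lemma 11 to $\mathcal I_{1001}$. By (10), the resulting problem has positive margin. Lemma 5 gives both strict inequalities. ∎

**Remark 3.** The problem $\mathcal I_k$ has $O(k^6)$ receivers, and the code of Lemma 10 has rate of order $k^5$. We have not tried to optimize these sizes. By Theorem 2, every problem satisfying Theorem 3 has an interaction that is not fully-participated.

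## VI. Conclusion and Future Work

Under vanishing error, nonlocal correlations between the two senders can lower the broadcast rate for exactly 21 of the 64 interaction digraphs, and never when the interactions are fully-participated. For each of these 21 digraphs, there is a problem in which entanglement does strictly better than classical coding and strictly worse than non-signalling correlations.

The separating codes have vanishing error, and we have not shown a separation with zero error. It would also be of interest to find a small separating problem, and an analogue of Theorem 1 for $\beta^q$. The supremum of $\beta^c/\beta^q$ lies in $(1,3/2]$ by Theorem 3 and Remark 2, and its value is open.

## Appendix A: Achievability in Theorem 1

Let $X$ have independent support in $\Gamma_t(\mathcal D)$. We achieve the rate $m-\Phi(X)/t$. By continuity, we may assume that the probabilities of $X$ are rational. Let $n$ be a large multiple of their common denominator.

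Let $\mathcal T$ be the set of sequences of length $n$ whose empirical distribution is the law of $X$. It is an independent set of $\Gamma_{nt}(\mathcal D)$. For $nt$-bit messages, it therefore suffices to announce a shift that moves the message tuple into $\mathcal T$.

*Counting.* Let $G_s=\mathbb F_2^{ntm_s}$. Let $\mathcal T_3$ be the projection of $\mathcal T$ to $G_3$, and put $d_3=|\mathcal T_3|$. The fibre of $\mathcal T$ above $y\in\mathcal T_3$ is a bipartite graph $\mathcal E_y\subseteq G_1\times G_2$.

Permuting the $n$ positions shows that its number $E$ of edges, and its numbers $n_1,n_2$ of non-isolated vertices on the two sides, do not depend on $y$. It also shows that the non-isolated vertices of $G_1$ all have degree $d_2=E/n_1$, and those of $G_2$ all have degree $d_1=E/n_2$. In particular, $d_1\le n_1$ and $d_2\le n_2$. The usual estimates for type classes give

$$\log(d_1d_2d_3)=n\Phi(X)+o(n).$$

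*Random shifts.* For $s=1,2,3$, put $N_s=\lceil n|G_s|/d_s\rceil$ and choose independent uniform shifts $\Delta_s(c)\in G_s$ for $c\in[N_s]$. Fix a message tuple $x$. Both senders find the first $c_3$ for which $y=x^3+\Delta_3(c_3)$ lies in $\mathcal T_3$. This fails with probability at most $\mathrm e^{-n}$, in which case they send fixed words. Otherwise define

$$\omega(c_1,c_2)=\frac{|G_1||G_2|}{N_1N_2E}\,\mathbb 1\big[(x^1+\Delta_1(c_1),\,x^2+\Delta_2(c_2))\in\mathcal E_y\big],$$

$$\pi_s(c_s)=\frac{|G_s|}{N_sn_s}\,\mathbb 1\big[x^s+\Delta_s(c_s)\text{ is non-isolated in }\mathcal E_y\big],\qquad s=1,2.$$

If $\pi_1(c_1)=0$, row $c_1$ of $\omega$ is zero. Otherwise, given $\Delta_1(c_1)$, its sum has mean $\pi_1(c_1)$ and is a multiple of a binomial variable of mean at least $n$. Its expected absolute deviation is then at most $\pi_1(c_1)/\sqrt n$. In the same way, $\sum_{c_1}\pi_1(c_1)$ has mean 1 and expected absolute deviation at most $1/\sqrt n$.

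Normalize $\pi_s$ to a probability vector $\hat\pi_s$, taking the uniform vector if $\pi_s=0$. Let $\delta_1$ be the $\ell_1$-distance between the row sums of $\omega$ and $\hat\pi_1$. Define $\delta_2$ similarly for the columns. We have shown that $\mathbb E\delta_1\le2/\sqrt n$, and the same bound holds for $\delta_2$.

*The non-signalling law.* We use a standard completion step, as in [25]. Scale down each row of $\omega$ whose sum exceeds its entry of $\hat\pi_1$ until they agree. The remaining mass is at least $1-\delta_1$. Doing the same for the columns loses at most $\delta_2$. If any mass is missing, add the outer product of the row and column deficits, divided by the missing mass.

The result is a coupling of $\hat\pi_1$ and $\hat\pi_2$ with mass at least $1-\delta_1-\delta_2$ on the support of $\omega$. Draw $(c_1,c_2)$ from it, and send $C_1=(c_1,c_3)$ and $C_2=c_2$. Since $\hat\pi_s$ depends only on $(x^s,x^3)$, the code is non-signalling.

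Averaging over $x$ shows that some fixed choice of shifts has error probability at most $\mathrm e^{-n}+4/\sqrt n$. The length is $\sum_s\lceil\log N_s\rceil=n(mt-\Phi(X))+o(n)$. ∎

## Appendix B: Proof of Lemma 4

We represent the strategy by inner products, following Tsirelson [26]. As in [27], we also compare two measurements of the same party. Until the last step, all quantities are conditioned on a fixed value of $X^3$.

*A nonnegative Gram kernel.* We may assume that the shared state is pure, with Schmidt decomposition $\sum_i\sqrt{\rho_i}\,|i\rangle|i\rangle$. Put $\rho=\operatorname{diag}(\rho_i)$, $U=(X^1,C_1)$ and $V=(X^2,C_2)$. Write $p$ for their joint and marginal laws.

Let $A_u$ and $B_v$ be the measurement operators corresponding to the values $u$ and $v$. Define the positive semidefinite matrices

$$\alpha_u=\rho^{1/4}A_u\rho^{1/4},\qquad\alpha_v=\rho^{1/4}B_v^{\mathsf T}\rho^{1/4}.$$

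For each input, these matrices sum to $\rho^{1/2}$ over the outcomes. We have $P(c_1,c_2\mid x)=\operatorname{Tr}(\alpha_u\alpha_v)$. The conditional probabilities of the individual outcomes are $P_u=\operatorname{Tr}(\alpha_u\rho^{1/2})$ and $P_v=\operatorname{Tr}(\alpha_v\rho^{1/2})$.

Labels of probability zero have zero matrices and are discarded. For labels $i,j$ of either sender, put

$$K(i,j)=\frac{\operatorname{Tr}(\alpha_i\alpha_j)}{P_iP_j}.$$

This is a Gram kernel. Since $0\preceq\alpha_i\preceq\rho^{1/2}$, it satisfies $0\le K(i,j)\le1/P_i$. Moreover,

$$\sum_up(u)K(u,j)=\sum_vp(v)K(v,j)=1,\qquad p(u,v)=p(u)p(v)K(u,v). \tag{11}$$

*The auxiliary variable.* Let $w$ range over the labels of $\mathcal S_1$, and put

$$D(u,v)=\sum_wp(w)K(u,w)K(v,w).$$

This is positive when $p(u,v)>0$, as the term $w=u$ shows. Define $W_0$ by

$$\Pr(W_0=w\mid u,v)=\frac{p(w)K(u,w)K(v,w)}{D(u,v)}.$$

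Fix $v$. Let $\pi(u)=p(u\mid v)$, so that $D(u,v)=\sum_w\pi(w)K(u,w)$. On the support of $\pi$, put $s_u=K(u,v)/D(u,v)$, and let $S=\sum_u\pi(u)s_uK(u,v)$. Cauchy–Schwarz, followed by $s_us_w\le(s_u^2+s_w^2)/2$ and $K\ge0$, gives

$$S^2\le K(v,v)\sum_{u,w}\pi(u)\pi(w)s_us_wK(u,w)\le K(v,v)\sum_u\pi(u)s_u^2D(u,v)=K(v,v)\,S .$$

Hence $\sum_u\pi(u)K(u,v)^2/D(u,v)=S\le1/P_v$.

Let $J=\mathbb E\log K(U,V)=I(C_1;C_2\mid X)$. Note that $\mathbb E\log(1/P_V)=H(C_2\mid X)=J+\eta$. Jensen's inequality now yields

$$\mathbb E\log D(U,V)\ge J-\eta. \tag{12}$$

*Two information bounds.* By (11), the expression $p(w)\cdot p(u)K(u,w)\cdot p(v)K(v,w)$ is a probability law under which $u$ and $v$ are independent given $w$. The relative entropy of the law of $(U,V,W_0)$ with respect to any such law is at least $I(U;V\mid W_0)$. Here the likelihood ratio is $K(u,v)/D(u,v)$, so (12) gives

$$I(U;V\mid W_0)\le\eta. \tag{13}$$

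Comparing the conditional law of $W_0$ with $p(w)$, and using $K(i,j)\le1/P_i$, we also get

$$\begin{aligned}I(W_0;U,V)&\le\mathbb E\log\frac{K(U,W_0)K(V,W_0)}{D(U,V)}\\&\le H(C_1\mid X)+H(C_2\mid X)-J+\eta=H(C\mid X)+\eta.\end{aligned} \tag{14}$$

*Removing the dependence on $X^3$.* Let $W$ be a table with one entry for each possible value of $X^3$. The entry at the actual value is $W_0$. The entry at any other value $y$ is drawn independently from the law of $W_0$ given $X^3=y$.

Then $W$ is independent of $X^3$. Given $X^3$, its other entries are independent of $(X,C,W_0)$. Averaging (13) and (14) over $X^3$ therefore gives

$$\iota(X\mid C,W)\le I(U;V\mid X^3,W)\le\eta,\qquad I(W;X,C)\le H(C\mid X)+\eta .$$

Finally,

$$H(X\mid C,W)=H(X,C)-I(W;X,C)-H(C\mid W)\ge mt-\eta-|C|. \qquad ∎$$

## Appendix C: Proof of Lemma 9

Let $\theta<1/2$ satisfy $2\sqrt{\theta(1-\theta)}=\epsilon$. Then $\theta<1/(2k^2)$, so $h(\theta)\le\theta\log(\mathrm e/\theta)<\tau$. Let $Q$ be the law of $n$ independent Bernoulli$(\theta)$ bits.

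There are a matrix $\Pi\in\mathbb F_2^{d\times n}$ and a set $\Omega$ with $Q(\Omega)\to1$ on which $\Pi$ is injective. Indeed, under a uniformly random $\Pi$, a given typical string has the same image as some other typical string with probability at most $2^{n(h(\theta)+o(1))-d}=o(1)$. Let $Q'$ be $Q$ conditioned on $\Omega$.

The senders share the state $\sum_{\omega\in\Omega}\sqrt{Q'(\omega)}\,|\omega\rangle|\omega\rangle$, of local dimension $|\Omega|\le2^d$. The first sender applies

$$|\omega\rangle\longmapsto(-1)^{\omega\cdot x}\,2^{-d/2}\sum_{u\in\mathbb F_2^d}(-1)^{u\cdot\Pi\omega}|u\rangle$$

and measures $u$. This map is an isometry because $\Pi$ is injective on $\Omega$. The second sender does the same with $x'$.

Put $F(s)=\sum_\omega\sqrt{Q'(\omega)}(-1)^{\omega\cdot s}$. Then

$$\Pr(u,u'\mid x,x')=2^{-2d}F(A+B)^2 .$$

For fixed $u,u'$, the map $(x,x')\mapsto(A,B)$ is a bijection. So the probability of any given value of $(A,B)$ is $2^{-2n}F(A+B)^2$. Thus $A$ is uniform, and $A+B$ is independent of $A$ with law $2^{-n}F^2$.

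This is the law obtained by measuring the unit vector $\sqrt{Q'}$ in the Hadamard basis. Measuring $\sqrt Q$ instead gives independent bits, each equal to zero with probability $(\sqrt{1-\theta}+\sqrt\theta)^2/2=\lambda$. The two vectors have inner product $\sqrt{Q(\Omega)}$. The two laws are therefore at total variation distance at most $\sqrt{1-Q(\Omega)}=o(1)$. ∎

## Appendix D: Proof of Lemma 11

We first obtain problems whose interaction digraphs are contained in the three patterns of (1), and then add edges. In each step, primes refer to the new problem, $X'$ is an arbitrary random tuple of its messages, and $\Lambda'=\Lambda(X')$. The constants in $O(\Lambda')$ depend only on the problem.

*The pattern $1\leftrightarrow3\leftrightarrow2$.* Choose a positive integer $L\ge Mm$, with $M$ as in (5), and put $n=m_1+m_2$. For each private message $x_i$, add messages $y_{i1},\dots,y_{iL}$ to its block, and add common messages $z_{i1},\dots,z_{iL}$. Write $y_{i0}=x_i$. The old common receivers are unchanged. For $l\in[L]$, the others are specified as follows.

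- The receiver of $y_{i,l-1}$ knows exactly $y_{il}$ and $z_{il}$.
- The receiver of $y_{iL}$ knows $x_i$ and $z_{i1},\dots,z_{iL}$.
- The receiver of $z_{il}$ knows $y_{il}$, the messages $z_{i,<l}$, and the old set $\mathcal K_i$.

There is now no interaction between blocks 1 and 2.

Append the sums $y_{i,l-1}+y_{il}+z_{il}$ to an old code. The receiver of $z_{il}$ decodes $x_i$ with the old decoder and then adds the first $l$ sums. The other new requirements are met directly. Hence $(\beta^q)'\le\beta^q+nL$, while $m'=m+2nL$.

To verify (5), let $X$ be the old part of $X'$, and let $z$ consist of all the $z_{il}$. The first two rules give $H(X')\le H(X,z)+O(\Lambda')$.

Given $X_{\mathcal K_i}$ and $z_{i,<l}$, the message $y_{il}$ determines $z_{il}$ and then $x_i$, up to entropy $O(\Lambda')$. Hence

$$H(X_i\mid X_{\mathcal K_i},z)+H(z_{il}\mid X,z_{i,<l})\le H(X_i,z_{il}\mid X_{\mathcal K_i},z_{i,<l})\le t+O(\Lambda').$$

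Put $\Theta=nLt-H(z\mid X)$. Summing over $i$ and $l$, and including the unchanged receivers, gives $\Lambda(X\mid z)\le\Theta/L+O(\Lambda')$. Also $\iota(X\mid z)\le\iota(X')$.

If $\Theta\le mt$, then (5) conditioned on $z$ gives

$$H(X,z)\le nLt+(\sigma+1)t+\kappa\,\iota(X')+O(\Lambda').$$

If $\Theta>mt$, then $H(X,z)=H(X)+nLt-\Theta\le nLt$. The same bound then holds, because (5) for constant $X$ shows that $\sigma\ge0$. So we may take $\sigma'=\sigma+nL+1$, and the margin falls by at most 1.

In each remaining step, we keep the current $\sigma$, and each added message raises $\beta^q$ by at most 1. The margin therefore does not fall.

*The pattern $1\to2\to3\to1$.* Start from the problem just obtained. For every common message $x$, add $x^{\rm in}$ to $\mathcal P_1$ and $x^{\rm out}$ to $\mathcal P_2$. The receiver of $x^{\rm in}$ inherits the side-information of the receiver of $x$. The receiver of $x$ now knows only $x^{\rm in}$, and the receiver of $x^{\rm out}$ knows only $x$. In the side-information of every receiver of block 1, old or new, replace each common message by its out-copy. The interaction digraph is then contained in the required cycle.

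Appending $x+x^{\rm in}$ and $x+x^{\rm out}$ to an old code lets every receiver convert between the copies, so all demands are met.

Let $X$ be the old part of $X'$. Up to entropy $O(\Lambda')$, a common message determines its out-copy, and the old side-information of $x$ determines $x^{\rm in}$ and then $x$. Hence $\Lambda(X)=O(\Lambda')$ and $H(X'\mid X)=O(\Lambda')$. Since $\iota(X)\le\iota(X')$, inequality (5) is preserved.

*The pattern $3\to1\leftrightarrow2$.* Start from the original problem. For every common message $x$, add $x^{\rm in}$ to $\mathcal P_1$. Its receiver inherits the side-information of the receiver of $x$, which now knows only $x^{\rm in}$. In the side-information of all receivers of blocks 1 and 2, replace each common message by its in-copy. Appending the sums $x+x^{\rm in}$ to an old code meets all demands.

Let $X$ consist of the old private parts of $X'$, with the in-copies as its third part. Then $\Lambda(X)\le\Lambda'$ and $H((X')^3\mid X^3)\le\Lambda'$. It follows that $H(X')\le H(X)+\Lambda'$ and

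$$\iota(X)\le I(X^1,X^3;X^2\mid (X')^3)+\Lambda'\le\iota(X')+\Lambda'.$$

Thus (5) is preserved.

*Adding edges.* By Observation 1, after interchanging the senders if necessary, one of these three problems has its interaction digraph contained in $\mathcal H$. Add one message $d_s$ to each block $s$, whose receiver has no side-information. For each edge $r\to s$ of $\mathcal H$, give $d_s$ to one old receiver of block $r$. The interaction digraph is now exactly $\mathcal H$.

The three new messages can be sent uncoded. Their total entropy is at most $\Lambda'$. Deleting them from $X'$ therefore changes $H$, $\iota$ and $\Lambda$ by $O(\Lambda')$, and (5) is again preserved. ∎
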